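# Faster Dynamic Programming for Knapsack Tables by Merging Many Vectors at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming for the knapsack problem performs one vector merge for each distinct profit. A merge of length $N$ takes $O(N\log N)$ time by a theorem of Kellerer and Pferschy, and $O(N)$ time by matrix searching. Profits up to $P$ therefore cost $O(NP)$ in total. We show that, for $N\ge P^{1.285}$ and integer data of $O(\log N)$ bits, all these merges can be carried out together in deterministic time $O(n+N^{1+o(1)}P^{0.858})$. Here $n$ is the number of items, and the starting vector is arbitrary. If $\Omega(P)$ profits occur and $N$ is polynomial in $P$, the amortized time per merge is thus polynomially below linear. The algorithm calls a known subquadratic $(\min,+)$-convolution algorithm.

The result speeds up the computation of complete knapsack tables and a scheduling recursion. It does not improve the fastest FPTAS for a single capacity.

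**Keywords:** dynamic programming, knapsack problem, vector merging, $(\min,+)$-convolution

## 1. Introduction

An instance of the *0–1 knapsack problem* consists of $n$ items with positive integer profits $p_i$ and weights $w_i$, and a capacity $c$:

$$\text{(KP)}\qquad \max\Big\{\sum_{i=1}^n p_ix_i \;\Big|\; \sum_{i=1}^n w_ix_i\le c,\ x\in\{0,1\}^n\Big\}. \tag{1}$$

Dynamic programming by profits maintains a table of least weights for the profit totals $0,\dots,N-1$. Kellerer and Pferschy (2004) insert all items of one profit into this table by solving a *vector merging problem* VM, which is a $(\min,+)$-convolution with one convex operand. Their Theorem 2 gives $O(N\log N)$ time per profit. Matrix searching (Aggarwal et al., 1987) reduces this to $O(N)$; see Chan (2018) and Axiotis and Tzamos (2019).

A single merge cannot be faster than linear. The recursion, however, needs only the outcome of the whole sequence of merges. In this note we compute that outcome in less time than it would take to write down the intermediate vectors.

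We use the recent discovery that $(\min,+)$-convolution is truly subquadratic (Alman and Vassilevska Williams, 2026). Call $\rho$ *admissible* if two integer vectors of length $m$ can be convolved deterministically in time $m^\rho$, times a polynomial in $\log m$ and the bit length. An algorithm of Liu makes $\rho=1.834$ admissible; we use it as stated by Zhou (2026b, Section 1.1 and Lemma 3.9). Table 1 compares the resulting bounds.

*Table 1.* Inserting $n$ items of profit at most $P$ into an arbitrary vector of length $N$ (integers of $O(\log N)$ bits).

| Author | Running time |
|---|---|
| Kellerer and Pferschy (2004) | $O(n\log n+NP\log N)$ |
| Axiotis and Tzamos (2019), by matrix searching | $O(n\log n+NP)$ |
| Cygan et al. (2019), with $\rho=1.834$ | $\tilde O(n+N^{1.834})$, randomized |
| This note, for $N\ge P^{1.285}$ | $O(n+N^{1+o(1)}P^{0.858})$ |

For $N\ge P^{1.285}$ the third bound exceeds $NP$, and we know of no earlier polynomial improvement on $NP$ in this range. Our bound is a gain when the number of distinct profits exceeds $N^{o(1)}P^{0.858}$.

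More is known for one capacity and no starting vector. Bringmann (2024) and Jin (2024) solve (KP) in $\tilde O(n+P^2)$ time, and Vaughn (2026) gives a simpler proof. Zhou (2026b) brings the exponent of $P$ arbitrarily close to $\max\{\rho,3/2\}$. The fastest FPTAS takes $\tilde O(n+\varepsilon^{-\rho})$ time (Chen et al., 2026). We do not improve these bounds, which are obtained by avoiding the full table. Zhou (2026a) studies convolution under a related structural parameter, the decomposition width of the operands.

Several of our tools come from this literature. Chen et al. (2024) group capacities into windows by counting distinct profits. Lemmas 2 and 3 adapt Vaughn's form of the exchange arguments of Chen et al., Bringmann and Jin. The alternative between few changes and additive structure is also central in Chen et al. (2026) and Zhou (2026b). What we add is a factorization of the changes into merges with small sumsets, a monotonicity property valid for arbitrary starting vectors, and a search based on that property.

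Section 2 gives the algorithm and Section 3 its applications. For an item set $X$, we write $p(X)$ and $w(X)$ for its total profit and weight.

**Problem MultiVectorMerge MVM:** We are given a vector $A[0],\dots,A[N-1]$ over $\mathbb Z\cup\{\infty\}$ and $n$ items with profits in $\{1,\dots,P\}$ and integer weights of either sign. Compute

$$C[t]:=\min\{A[t-p(X)]+w(X)\mid X\subseteq\{1,\dots,n\},\ p(X)\le t\},\qquad 0\le t<N. \tag{2}$$

## 2. Faster dynamic programming for MVM

Fix an admissible $\rho$ with $3/2<\rho<2$, and put

$$\alpha:=\frac1{3-\rho},\qquad \beta:=3-2\alpha .$$

Then $2/3<\alpha<1$ and $1<2-\alpha<\beta<1+\alpha$. We assume $N\ge P^\beta$ and work on a word RAM with input integers of $O(\log N)$ bits. Let $L:=\lceil\log_2 2N\rceil$ for the original $N$. This number stays fixed during the recursion and may be assumed large. From now on, $\tilde O$ hides powers of $L$.

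Whenever a subroutine needs finite entries, we replace $\infty$ by a sufficiently large integer and restore it afterwards. Numbers will grow by $O(L)$ bits in each of at most $L$ recursion levels, so arithmetic costs $\tilde O(1)$.

We begin with the known method and a normalization. We then give a fast *local merge*, which accounts for the sets $X$ whose profit lies in one window. Finally we determine which windows are needed for which entries of $C$.

### The elementary merge and normal instances

If all profits are divisible by $g$, then MVM splits into $g$ instances of length $\lceil N/g\rceil$, one for each residue of $t$, with profits divided by $g$. If all profits equal $g$, these are instances of VM. Negative weights do no harm, since one can add a multiple of the profit to every weight and the corresponding linear function to $A$.

Hence sorted items with $d$ distinct profits can be inserted in $\tilde O(dN)$ time, with minimizing choices (Kellerer and Pferschy, 2004). We call this the *elementary merge*. Only the $\lfloor N/p\rfloor$ lightest items of profit $p$ matter, and we discard the others whenever we form an instance.

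Put $G:=L^{3/2}$. An instance is *normal*, with a real bound $P\ge1$, if

- $N\ge P^\beta$,
- all profits lie in $(P/2,P]$, and
- no profit has a prime factor at most $G$.

A normal instance has $O(N)$ items. The last condition ensures that dividing out a common factor always makes substantial progress.

**Observation 1.** *If normal instances can be solved in $\tilde O(NP^\alpha)$ time, then MVM with $N\ge P^\beta$ can be solved in $O(n)+NP^\alpha 2^{O(\sqrt L)}$ time.*

**Proof:** Discard the irrelevant items by bucketing and linear-time selection. Write each profit as $sp'$, where $s$ collects its prime factors that are at most $G$. Group the items by $s$ and by the interval $(P/(s2^{e+1}),P/(s2^e)]$ containing $p'$, and insert the groups one after another.

A group splits into $s$ normal instances of total length at most $2N$. The total time is therefore $\tilde O(NP^\alpha\sum_s s^{-\alpha})$, and

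$$\sum_s s^{-\alpha}\le\prod_{q\le G,\ q\text{ prime}}(1-q^{-\alpha})^{-1}=\exp(O(G^{1-\alpha}))=2^{O(\sqrt L)}.\qquad\square$$

Consider now a normal instance. We use the parameters

$$D:=\lceil P^\alpha\rceil,\quad k:=P/D,\quad u:=4L,\quad h:=2Lu,\quad \tau:=160h^2k,\quad \Lambda:=c_1kP,\quad H_0:=\lceil P^\beta\rceil .$$

The constant $c_1\ge65$ is fixed before Observation 7. Let $c_2\ge 36$ be a constant that is sufficiently large relative to $c_1$.

If $P$ is at most a suitable fixed power of $L$, the elementary merge takes $\tilde O(N)$ time. Otherwise the inequalities between our exponents give

$$k\ge1,\qquad c_2k\tau\le D,\qquad \max\{\Lambda,2hP\}\le H_0\le DP. \tag{3}$$

In particular $k^2\le D\le P$. By at most doubling $N$, we make $N/H_0$ a power of two.

### Blocks, windows and exchanges

Sort the items by nondecreasing $w_i/p_i$. An item set is *rich* if, for every prime $q$, it has at least $D$ distinct profits not divisible by $q$. Cut the order into *blocks* $I_1,\dots,I_r$, closing a block as soon as it is rich. Only the last block may fail to be rich. By construction,

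$$\text{every block has a prime } q \text{ dividing all but at most } D \text{ of its distinct profits.} \tag{4}$$

The blocks and these primes are found in $\tilde O(N)$ time with a sieve and one counter per prime.

Let $S_b:=p(I_1\cup\dots\cup I_b)$, with $S_b:=0$ for $b\le0$. For $0\le j<N$, let $b(j)$ be the largest $b\le r$ with $S_{b-1}\le j$. The *window* $W_b$ is the interval $\{j\mid b(j)=b\}$. Its length is $\ell_b$, and $\ell_0:=0$. A rich block has profit above $DP/2$, so at most $1+2N/(DP)$ windows are nonempty. We consider only those.

Let $f(j)$ be the least weight of a set of profit exactly $j$, or $\infty$ if there is none. Among the sets attaining $f(j)$, let $X_j$ have the lexicographically greatest incidence vector. It obeys the following *exchange rule*:

> If $Y$ and $Y'$ are nonempty, $Y\cap X_j=\emptyset$, $Y'\subseteq X_j$, and all of $Y$ precedes all of $Y'$, then $p(Y)\ne p(Y')$.

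Otherwise, replacing $Y'$ by $Y$ would give a lexicographically greater set of the same profit and no greater weight.

For a set $V$ of distinct profits, let $Q(V)$ be the set of integers that are the sum of at least $\tau$ two-element subsets of $V$. Two different such subsets with the same sum are disjoint. We write $gQ$ for the set of sums of $g$ elements of $Q$, repetitions allowed.

**Lemma 2.** *Let $g\ge1$ and $\sigma:=|gQ(V)|>0$. Let $V_0\subseteq V$ satisfy $|V_0|+28g^2P/\sigma\le\tau$. Then every item set $Y$ with $p(Y)\ge16g^2P^2/\sigma$ has a nonempty subset whose profit is a sum of distinct elements of $V\setminus V_0$.*

**Proof:** Put $B:=gQ(V)$, $m:=\max B$ and $d:=\gcd B$. Then $P<m\le2gP$ and $d\le m/\sigma$. Modulo $m$, the set $B$ has $\sigma$ elements, contains $0$, and generates the group $\Gamma$ of multiples of $d$.

Kneser's theorem (1953) states that $|S+B|\ge|S+K|+|B+K|-|K|$ for nonempty $S\subseteq\Gamma$, where $K$ is the stabilizer of $S+B$. If $S+B\ne\Gamma$, then $B$ meets at least two cosets of $K$, so $|S+B|\ge|S|+\sigma/2$. Hence $eB$ covers $\Gamma$ for $e:=\lceil2m/\sigma\rceil\le3m/\sigma$.

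Any $d$ items contain a nonempty subset whose profit is divisible by $d$. Remove such subsets from $Y$ until their total profit $y$ first reaches $em$. This is possible because $em+dP\le4m^2/\sigma\le p(Y)$, and it gives $y\le4m^2/\sigma$.

Choose $x\in eB$ congruent to $y$ modulo $m$. Since $x\le em\le y$, adding copies of $m$ writes $y$ as a sum of at most $7m/\sigma$ elements of $B$. Thus $y$ is a sum of at most $14g^2P/\sigma$ elements of $Q(V)$.

Represent these elements by pairs, one at a time. Each value that lies in $V_0$ or has already been used excludes at most one pair for the next sum. Fewer than $\tau$ pairs are excluded, so a pair is always available. $\square$

For a window $W_b$, the *left side* consists of the blocks up to $I_{b-2}$, and the *right side* of the blocks from $I_{b+2}$ on. For attainable $j\in W_b$, an item is *changed* if it lies on the left and outside $X_j$, or on the right and inside $X_j$.

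**Lemma 3.** *On either side, the changed items have total profit below $65kP$. In particular, there are fewer than $130k$ of them.*

**Proof:** Let $V$ be any set of $v\ge D/2$ distinct profits. At most $2P\tau$ of its pairs have a sum outside $Q(V)$, and each sum comes from at most $v/2$ pairs. By (3),

$$|Q(V)|\ge v-1-4P\tau/v\ge D/4 .$$

So Lemma 2 applies with $g=1$ and $V_0=\emptyset$ to every $Y$ with $p(Y)\ge64kP$.

Let $F$ be the longest prefix of the order with $p(F)\le j$. It contains all blocks before $I_b$ and meets none after $I_b$. The sets $E^+:=X_j\setminus F$ and $E^-:=F\setminus X_j$ satisfy $0\le p(E^+)-p(E^-)<P$.

If the right side is nonempty, then $I_{b+1}$ is rich, and one of two cases holds.

- Its items outside $X_j$ have at least $D/2$ distinct profits. Then Lemma 2 and the exchange rule show that the changed profit on the right is below $64kP$.
- Its items inside $X_j$ have at least $D/2$ distinct profits. Then the same argument gives $p(E^-)<64kP$, so $p(E^+)<65kP$.

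On the left we use $I_{b-1}$. If its items inside $X_j$ have at least $D/2$ distinct profits, the changed profit on the left is below $64kP$. Otherwise its items outside $X_j$ do, and $p(E^-)\le p(E^+)<64kP$. $\square$

We now refine this bound. List one side outwards, starting next to $I_{b-1}$ or $I_{b+1}$. Among the items of a given profit, the exchange rule shows that the changed ones come first in this list. We may therefore keep only the first $\lceil130k\rceil$ items of each profit.

Let $V_v$ be the set of profits of the first $v$ remaining items. The number $|hQ(V_v)|$ is nondecreasing in $v$ and at most $2hP$. Put $M_a:=2^aD$ for $a=0,1,\dots$, up to the first $a$ with $M_a\ge2hP$. Let $v_a$ be the largest $v$ with $|hQ(V_v)|\le M_a$, and let $v_{-1}:=0$.

*Class $a$* consists of the items in positions $v_{a-1}+1,\dots,v_a$. These $O(L)$ classes partition the list.

**Lemma 4.** *Every nonempty class $a$ has the following properties, where $Q:=Q(V_{v_a})$.*

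*(i) For every attainable $j\in W_b$, its changed items have profit at most $\Lambda_a:=36h^2P^2/M_a$.*

*(ii) All but at most $D$ of its distinct profits lie in one translate of $Q$.*

*(iii) If $Q\ne\emptyset$, there is a nonempty set $U$ of integers in $[0,2hP]$ with $|U|\le M_a$ and $|U+uQ|\le2|U|$.*

**Proof:** (i) For $a=0$ use Lemma 3. For $a>0$ put $V:=V_{v_{a-1}+1}$, so that $|hQ(V)|>M_a/2\ge D$. Represent each value of $V$ by its first item in the list. Let $V_0$ consist of the values whose representative is changed. Then $|V_0|<130k$, and Lemma 2 applies with $g=h$.

By the exchange rule, the changed items beyond position $v_{a-1}+1$ have profit below $32h^2P^2/M_a$. The item in that position adds at most $P\le4hP^2/M_a$.

(ii) Put $V:=V_{v_a}$. We may assume $|V|>D$. At most $2P\tau$ pairs of $V$ have their sum outside $Q$, so some $x\in V$ belongs to at most $4k\tau$ of them. All but $4k\tau+1\le D$ elements of $V$ then lie in $Q-x$.

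(iii) The sizes $|(iu)Q|$ for $i=0,\dots,2L$ are nondecreasing. They start at $1$ and end at $|hQ|\le\min\{M_a,2hP\}<2^{2L}$. Some step therefore increases the size by a factor of at most two. Let $U$ be the set before that step. $\square$

Thus a class can have many changed items only if its profits have a small sumset. The next step takes advantage of this.

### The local merge

The following lemma hashes a small sumset modulo primes, as in Chan and Lewenstein (2015). See Fischer et al. (2026) for a related use in $(\min,+)$-convolution.

**Lemma 5.** *Let $U,K\subseteq\{0,\dots,R\}$ be nonempty with $|U+K|\le2|U|$, and let $2\le R\le H=O(N)$. After $\tilde O(R^2)$ preprocessing, any vector of length $H$ can be convolved in $\tilde O(H|U|^{\rho-1})$ time with any vector whose finite entries lie in a translate of $K$.*

**Proof:** Modulo $R+1$, an average translate of $U$ covers a fraction $|U|/(R+1)$ of any given set. Greedy selection therefore covers all residues with $\tilde O(R/|U|)$ translates. Keeping a counter for each translate, this takes $\tilde O(R^2)$ time. Periodic repetition covers the indices of the first vector with $\tilde O(H/|U|)$ translates of $U$. It remains to convolve a vector supported on $U$ with one supported on $K$ in $\tilde O(|U|^\rho)$ time.

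Put $M:=|U+K|$. A prime $q$ *isolates* $z\in U+K$ if no other element of $U+K$ is congruent to $z$ modulo $q$. At most $M\log_2(2R)$ primes fail to isolate $z$. So among the first $2M\lceil\log_2(2R)\rceil$ primes we can greedily choose $\tilde O(1)$ that together isolate every $z$. This takes $\tilde O(M^2)$ time, and each chosen prime is $\tilde O(M)$.

For each chosen $q$, reduce the indices of both vectors modulo $q$, taking minima. Compute their cyclic convolution in $\tilde O(M^\rho)$ time. At the residue of an isolated $z$, the result is exactly the required entry for $z$. $\square$

**Lemma 6 (local merge).** *After $\tilde O(kP^2)$ preprocessing for a window $W_b$, the following holds. Let $A$ be any starting vector, and let $T$ be an interval of at most $H$ indices, where $\max\{H_0,\ell_{b-1}+\ell_b\}\le H\le N$. One can compute values $C_b[t]$ for $t\in T$ with*

$$C[t]\le C_b[t]\le\min\{A[t-j]+f(j)\mid j\in W_b,\ j\le t\}. \tag{5}$$

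*This takes $\tilde O(HD)$ time, plus the solution of normal instances with profit bounds below $P/G$ and total length at most $12H$.*

**Proof:** *Preprocessing.* We extract the two truncated side lists from the sorted lists of the individual profits in $\tilde O(kP)$ time. At most $P$ different nonempty sets $V_v$ occur. For each of them, updating $Q(V_v)$ and computing $hQ(V_v)$ by fast polynomial multiplication takes $\tilde O(P)$ time. Hence the classes and all objects in Lemma 4 are found in $\tilde O(P^2)$ time.

Fix a class $a$. Call an item *regular* if its profit lies in the translate of Lemma 4(ii). The *cost* of an item is $w_i$ on the right side and $-w_i$ on the left. For each attainable total $d\le\Lambda_a$, compute a cheapest set of regular items of profit $d$. Elementary merges and backtracking do this in $\tilde O(P\Lambda_a)=\tilde O(kP^2)$ time.

Let $\mathcal Z$ be the family of these sets. Each has at most $m_a:=\lceil2\Lambda_a/P\rceil$ items. By (3), $m_a\le P$ and $|\mathcal Z|\le P^2$.

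We divide the regular items into $m_a$ groups so that every $Z\in\mathcal Z$ has fewer than $u$ items in every group. Random splitting of this kind goes back to Bringmann (2017), and splitting against stored optimal subsets follows the canonical-subset method described in Chen et al. (2026).

Under a uniform random assignment, count the pairs consisting of a set $Z\in\mathcal Z$ and a $u$-element subset of $Z$ lying within one group. Their expected number is at most

$$|\mathcal Z|\binom{m_a}{u}m_a^{1-u}\le P^3/u!<1 .$$

The method of conditional expectations finds an assignment with no such pair. The contribution of one set and one group depends only on the current load and on the number of unassigned items of the set. It is a rational with $\tilde O(1)$ bits. So this step takes $\tilde O(|\mathcal Z|m_a^2)=\tilde O(k^3P)\le\tilde O(kP^2)$ time.

For each group and each size $i<u$, consider the intersections of the group with members of $\mathcal Z$ that have size $i$. Store a vector giving their least cost for each profit. Its finite entries lie in a translate of $iQ$, hence in a translate of $uQ$. For $i=0$ it represents the empty set.

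*The merge.* Let $t_0$ be the first index of $T$. We work on the index interval $[t_0-2H,t_0+H)$, starting from

$$A'[x]:=A[x-S_{b-2}]+w(I_1\cup\dots\cup I_{b-2}),$$

where undefined entries of $A$ are $\infty$. We process the left side, then the right side, and then those of the blocks $I_{b-1},I_b,I_{b+1}$ that exist. Changes on the left decrease the index, so for them the vector is reversed.

In each class, the items that are not regular are inserted by the elementary merge in $\tilde O(HD)$ time. For each group in turn, we convolve the current vector with its $u$ stored vectors by Lemma 5, with $U$ from Lemma 4(iii), and take the entrywise minimum. For class $a$ this costs

$$\tilde O(m_aHM_a^{\rho-1})=\tilde O(HPM_a^{\rho-2})\le\tilde O(HPD^{\rho-2})\le\tilde O(HD).$$

The last step uses $D^{3-\rho}\ge P$, which is the reason for our choice of $\alpha$.

In each of the three central blocks, only $O(H)$ items matter. Take the prime $q$ from (4), and insert the items whose profit is not divisible by $q$ with the elementary merge. If any items remain, then $G<q\le P$. They give $q$ normal instances with bound $P/q$ and length $\lceil3H/q\rceil\ge(P/q)^\beta$. These have total length at most $4H$.

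*Correctness.* The steps use disjoint item sets. Every finite result therefore comes from an entry of $A$ and an actual set of items, which gives the lower bound in (5).

For the upper bound, take $t\in T$ and an attainable $j\in W_b$ with $j\le t$. In each class, replace the regular changes of $X_j$ by the member of $\mathcal Z$ with the same profit. This member exists by Lemma 4(i), and the weight does not increase.

The resulting choices start at index $t-j+S_{b-2}\in[t-H,t]$. By Lemma 3 they first lower the index by at most $\Lambda\le H$, and afterwards they raise it to $t$. They never leave the working interval, so the computation includes them. $\square$

Preprocessing all windows costs

$$\tilde O\big(kP^2(1+N/(DP))\big)=\tilde O(kP^2+Nk^2)=\tilde O(ND), \tag{6}$$

because $kP^2\le P^{3-\alpha}=P^\beta P^\alpha\le ND$.

Lemma 6 also yields the values $f(0),\dots,f(N-1)$. For each window, apply it to $A=(0,\infty,\dots,\infty)$ with $T=W_b$ and $H=\max\{H_0,\ell_{b-1}+\ell_b\}$. Since $H_0\le DP$, these values of $H$ sum to $O(N)$.

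### Finding the relevant windows

For a general $A$ we do not know which window serves a given index $t$. Make $A$ finite, then replace $A[i]$ by $NA[i]+i$ and multiply all weights by $N$. Now

$$C[t]=\min_{j\le t}\big(A[t-j]+f(j)\big)$$

has a unique minimizer $j_t$. The original answer is $\lfloor C[t]/N\rfloor$, and the *origin* $t-j_t$ equals $C[t]\bmod N$.

For a single merge, origins can be chosen nondecreasing (Kellerer and Pferschy, 2004, Observation 1). With several profits this fails, but a weaker property remains. Its proof uses Theorem 4.2 of Bringmann and Wellnitz (2021), in the following form.

> There is an absolute constant $c_0$ such that the following holds. Let $V$ be a set of positive integers at most $P$, with sum $\Sigma$ and $|V|^2\ge c_0P\log_2(2|V|)$. Suppose that, for each $d>1$, more than $c_0P/|V|$ elements of $V$ are not divisible by $d$. Then every integer in $[\lambda,\Sigma-\lambda]$ is a subset sum of $V$, where $\lambda=c_0P^2/|V|$.

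We set $c_1:=\max\{65,2c_0\}$.

**Observation 7.** *If $t'\ge t+\Lambda$, then $b(j_{t'})\le b(j_t)+3$ or $j_{t'}\le j_t+(t'-t)+\Lambda$.*

**Proof:** Write $j:=j_t$, $j':=j_{t'}$ and $d:=t'-t$, and suppose that both conclusions fail. The block $I_{b(j)+2}$ is then rich. It lies on the right side for $j$ and on the left side for $j'$.

By Lemma 3, the set $Y:=X_{j'}\setminus X_j$ contains all but $260k\le D/2$ items of this block. Let $V$ be the set of profits of the items it contains there. For every prime, at least $D/2$ elements of $V$ are not divisible by it. By (3), the quoted theorem applies with $\lambda\le\Lambda$, and $\Sigma-2\Lambda\ge DP/4-2\Lambda\ge2P$.

Start with one item for each value of $V$, and add the other items of $Y$ one at a time. Each has profit at most $P$, so it extends the interval of subset sums without leaving a gap. Hence every integer in $[\Lambda,p(Y)-\Lambda]$ is the profit of a subset of $Y$.

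Since $p(Y)\ge j'-j>d+\Lambda$, some subset of $Y$ has profit $d$. Moving it from $X_{j'}$ to $X_j$ shows that $f(j+d)+f(j'-d)\le f(j)+f(j')$. Therefore

$$\big(A[t'-j']+f(j'-d)\big)+\big(A[t-j]+f(j+d)\big)\le C[t]+C[t'] .$$

The first bracket is a candidate for $C[t]$ and the second for $C[t']$, so both are optimal. As $j'-d>j$, this contradicts the uniqueness of $j_t$. $\square$

The search runs through the *levels* $H=N,N/2,\dots,H_0$. Every nonempty window satisfies $H_0/2<\ell_{b-1}+\ell_b\le N$, because this sum either equals $N$ or includes the full profit of a rich block. We assign $W_b$ to the level $H$ with $H/2<\ell_{b-1}+\ell_b\le H$.

At level $H$, give every $j\in W_b$ the *mass* $\min\{1,H/\ell_b\}$. Let $\mu(j)$ be the total mass of $0,\dots,j-1$. A window has mass at most $H$, and $\Lambda\le H$. Both alternatives of Observation 7 thus imply

$$\mu(j_{t'})\le\mu(j_t)+4H\qquad\text{whenever } H\le t'-t\le2H. \tag{7}$$

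Put $y_s:=\mu(j_{sH})$ for $0\le s<N/H$. Also put $y_{-1}:=N$, and $y_s:=0$ for $s\ge N/H$. By (7), every $t$ in the *segment* $[sH,(s+1)H)$ has $j_t$ in the interval

$$R_s:=\{0\le j<N\mid y_{s+2}-4H\le\mu(j)\le y_{s-1}+4H\}. \tag{8}$$

Algorithm **MVM-search** in figure 1 uses these intervals.

```
compute f by local merges
C[t] := A[t] for all t;  j_0 := 0
for H := N, N/2, ..., H_0 do
    for s := 0 to N/H - 1 do
        find the interval R_s of (8) by binary search
        for every window of level H that meets R_s do
            run the local merge on the segment [sH, (s+1)H)
            lower C on this segment to the values obtained
        if H > H_0 then
            t := sH + H/2
            for every j <= t in R_s whose window has level < H do
                C[t] := min{C[t], A[t-j] + f(j)}
            j_t := t - (C[t] mod N)
```

*Figure 1.* Algorithm **MVM-search** for a normal instance.

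The stored entries are always upper bounds on the true ones. At the start of level $H$, two statements hold:

1. The index $j_t$ is known for every multiple $t$ of $H$.
2. The entry $C[t]$ is correct whenever the window of $j_t$ has level above $H$.

Both are clear for $H=N$. The first allows us to compute the intervals $R_s$. By (5) and (8), the local merges then extend the second to windows of level $H$. If the optimum of a midpoint lies in a window of smaller level, the scan finds it. Both statements therefore pass to the next level. After level $H_0$, all entries are correct.

To bound the work at one level, note that the sequence $y_s$ stays in $[0,N]$ and rises by at most $4H$ per step. Its total decrease is therefore at most $5N$. The mass of $R_s$ is at most $\max\{0,y_{s-1}-y_{s+2}\}+9H$, so

$$\sum_s \operatorname{mass}(R_s)\le24N. \tag{9}$$

Every scanned $j$ has mass one, and every window has mass at least one. Listing the windows and scanning thus take $\tilde O(N)$ time.

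Next consider a window $W_b$ of level $H$ that meets $R_s$. Unless it is one of the first two windows meeting $R_s$ or the last, both $W_{b-1}$ and $W_b$ lie inside $R_s$. Together they have mass at least $H/2$. Segment $s$ therefore causes at most $3+4\operatorname{mass}(R_s)/H$ local merges. By (9), level $H$ causes $O(N/H)$ of them.

Now sum over the levels and use (6) and Lemma 6. A normal instance costs at most $L^{c_3}NP^\alpha$ time for a constant $c_3$, apart from recursive calls. These calls have total length $O(NL)$ and profit bounds below $P/G$. Each is shorter than the original vector.

Since $\alpha>2/3$, we have $LG^{-\alpha}=L^{1-3\alpha/2}=o(1)$. Induction on the recursion depth now bounds the total time by

$$L^{c_3}NP^\alpha+2L^{c_3}\cdot O(NL)\cdot(P/G)^\alpha\le2L^{c_3}NP^\alpha .$$

Together with Observation 1, this proves our main result.

**Theorem 8.** *Let $\rho\in(3/2,2)$ be admissible and $\alpha=1/(3-\rho)$. For $N\ge P^{3-2\alpha}$ and integers of $O(\log N)$ bits, MVM can be solved deterministically in time*

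$$O(n)+N P^{\alpha}\,2^{O(\sqrt{\log N})}.$$

*In particular, $\rho=1.834$ gives time $O(n+N^{1+o(1)}P^{0.858})$ for $N\ge P^{1.285}$.*

Longer integers multiply the time by a polynomial in their bit length.

## 3. Faster dynamic programming for (KP)

Take $A=(0,\infty,\dots,\infty)$ and $N=UB+1$, where $UB$ bounds the optimal profit. Then (2) is the final vector $z_n(0),\dots,z_n(UB)$ of the recursion in Section 3 of Kellerer and Pferschy (2004). One may instead index the vector by weight, use negated profits as costs, and take prefix minima at the end. Theorem 8 gives the following in these two cases.

**Corollary 9.** *Suppose that the data are polynomially bounded in the table length.*

*(i) If $UB\ge p_{\max}^{1.285}$, the complete vector $z_n$ can be computed in $O(n+UB^{1+o(1)}p_{\max}^{0.858})$ time.*

*(ii) If $c\ge w_{\max}^{1.285}$, the optimal values of (KP) for all capacities $0,\dots,c$ can be computed in $O(n+c^{1+o(1)}w_{\max}^{0.858})$ time.*

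Arbitrary starting vectors are needed when other operations occur between the merges. An example is minimizing the total weight of tardy jobs on one machine, a knapsack problem with nested capacities. Suppose there are $d_\#$ distinct due dates, the largest being $d_{\max}$, and the processing times are at most $p_{\max}$. Merging one processing time after another leads to the term $d_\#d_{\max}p_{\max}$ in the running time of Hermelin et al. (2024).

**Corollary 10.** *If $d_{\max}\ge p_{\max}^{1.285}$ and the weights are integers polynomially bounded in $d_{\max}$, the least total weight of tardy jobs can be computed in $O(n+d_\#\,d_{\max}^{1+o(1)}p_{\max}^{0.858})$ time.*

**Proof:** The jobs that finish on time may be scheduled in order of due date (Lawler and Moore, 1969). For each $t\le d_{\max}$, maintain the negative of the greatest weight of such a set with total processing time $t$. Take the due dates in increasing order. For each, insert its jobs by one instance of MVM, and then set all entries beyond that date to $\infty$. The answer is the total weight plus the least final entry. $\square$

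Finally, a polynomial saving for MVM cannot be had without subquadratic convolution.

**Observation 11.** *Let $0\le\gamma<1$ and $\kappa\ge1$ be constants. Suppose MVM can be solved in time $(n+NP^\gamma)N^{o(1)}$ whenever $N\ge P^\kappa$. Then two vectors of length $m$ with polynomially bounded integer entries can be convolved in time $m^{2-(1-\gamma)/\kappa+o(1)}$.*

**Proof:** Put $e:=\lfloor m^{1/\kappa}/3\rfloor$ and cut the second vector into pieces of length at most $e$. For a piece $B$, create an item of profit $2e+j$ and weight $M+B[j]$ for each of its indices $j=0,1,\dots$, where $M$ is a sufficiently large polynomially bounded integer.

Split the first vector into four vectors of length $2m$. The $r$-th keeps the entries with $\lfloor i/e\rfloor\equiv r\pmod4$ and is $\infty$ elsewhere.

One item always leads from a kept index to an index whose starting entry is $\infty$. At such an index the optimum uses exactly one item, because $M$ is large. Subtracting $M$, shifting and taking minima thus recovers the convolution from $O(m/e)$ instances of MVM with $P\le3e$. $\square$

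Convolving a vector of length $N$ blockwise with one of length $P$ costs about $NP^{\rho-1}$, which is $NP^{0.834}$ for $\rho=1.834$. We leave open whether MVM can be solved equally fast.
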